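# Linear Erasure Channels and the Undecidability of Their Polarization Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arıkan's transform over $\mathbb F_2^m$ polarizes every channel to partially noiseless channels indexed by subspaces. The subspaces that occur with positive limiting proportion are the *polarization levels*, and determining them is an open problem posed by Nasser. Sakai, Iwata, and Fujisaki gave an algorithm for erasure channels over cyclic groups. This study proves that no algorithm exists for erasure channels over $\mathbb F_2^m$ when $m$ is part of the input. From any Diophantine equation we construct a memoryless $m$-user binary erasure channel with dyadic transition probabilities. A positive proportion of its synthetic channels reveal the first user's bit but not the second user's if and only if the equation is solvable. The limiting proportions of these channels can be approximated to any precision, but it is undecidable whether one of them is zero.

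## I. Introduction

Arıkan's polar transform [1] turns many copies of a binary-input channel into synthetic channels that are almost all nearly noiseless or nearly useless. The symmetric capacity gives the two proportions. Over a finite abelian group, the same transform causes *multilevel polarization* [2]–[5]: almost every synthetic channel reveals its input modulo some subgroup $H$ and nearly nothing else. The limiting proportions $\mu_H$ form the *asymptotic distribution*, and the subgroups with $\mu_H>0$ are the *polarization levels*.

Nasser asked for a method of calculating the asymptotic distribution [6, Section 9.2.1], and later singled out the determination of the levels as an open problem [7]. Several special cases are understood. The levels of an automorphic-symmetric channel are characteristic subgroups [7]. There is a single-letter test for whether polarization preserves the symmetric capacity region of a multiple-access channel [10].

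The closest earlier work is that of Sakai, Iwata, and Fujisaki [8], who compute the exact asymptotic distribution of modular arithmetic erasure channels over $\mathbb Z/q\mathbb Z$; see also [9]. They ask for extensions to general channels and to other groups. In particular, they point to the combinations of linear channels over elementary abelian groups studied by Nasser and Telatar [5, Section VIII]. We call these *linear erasure channels* (LECs).

### A. Main Contributions

We show that the polarization levels of LECs over $\mathbb F_2^m$ cannot be determined by any algorithm (Theorem 1 and Corollary 1). The same therefore holds for general channels over finite abelian groups. The transform is always Arıkan's original one, $(u_1,u_2)\mapsto(u_1+u_2,u_2)$. The result concerns exact determination, and the dimension $m$ is part of the input. Undecidability is known elsewhere in information theory, for example for channels with memory [11] and for network coding [12]. Here the channel is stationary and memoryless, and the code construction is fixed.

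Our starting point is the role of ties in [8]. Over $\mathbb Z/6\mathbb Z$, an intermediate level occurs exactly when two erasure probabilities differ, and an initial tie lasts forever. Over $\mathbb F_2^m$, linear relations can break a tie later. We start from an exact tie and control how it breaks, in three steps.

1. Channels built from cycles record the moments of a measure whose weights are, with one exception, powers of two. The sequence of polar transforms thereby writes integers in binary.
2. Channels built from many long parallel paths evaluate a prescribed polynomial in these moments. Two such channels compete, and the first gets ahead when the integers solve a given Diophantine equation.
3. A further component makes the first competitor lose along all sequences outside the range of our estimates, unless it is already ahead.

Comparisons with erasure processes are familiar from the study of compound polar codes and aligned polarized sets [14], [15]. The use of a polynomial penalty to force real quantities onto a discrete set is in the spirit of Hatami and Norine [16].

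### B. Paper Organization

Section II defines the problem and states the main result. Section III introduces the building blocks and analyzes their polar transforms. Section IV gives the reduction from Hilbert's tenth problem. Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Presentation

### A. Linear Erasure Channels and Their Polar Transform

**Definition 1.** Let $N$ be a random subspace of a finite-dimensional $\mathbb F_2$-space $V$. The *LEC with noise $N$* maps an input $u\in V$ to the coset $u+N$.

For $V=\mathbb F_2^m$, this is a multiple-access channel in which each of $m$ users sends one bit. The two synthetic channels of an LEC are equivalent to the LECs with noises
$$N^-=N+N',\qquad N^+=N\cap N',$$
where $N'$ is an independent copy of $N$ [5, Proposition 4], [9, Theorem 1]. Iterating defines $N^{s}$ for every finite word $s$ over $\{-,+\}$. For a vector $v$ and a linear functional $\varphi$, put
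$$Z_v^s=\mathbb P\{v\in N^s\},\qquad Y_\varphi^s=\mathbb P\{N^s\not\subseteq\ker\varphi\}.$$
We omit $s$ when it is clear. Directly from the recursion,
$$Z_v^{+}=Z_v^2,\quad Z_v^{-}\ge 2Z_v-Z_v^2,\qquad Y_\varphi^{+}\le Y_\varphi^2,\quad Y_\varphi^{-}=2Y_\varphi-Y_\varphi^2. \tag{1}$$

### B. Polarization Levels

**Lemma 1.** Let $s_1,s_2,\dots$ be independent uniform signs. Almost surely, the law of $N^{s_1\cdots s_i}$ converges to the point mass at a subspace $H_\infty$. Moreover:

(a) If $Z_v^s>Y_\varphi^s$ for some word $s$, then $v\in H_\infty\subseteq\ker\varphi$ with positive probability.

(b) If $Z_v^s\ge Y_\varphi^s$, then along almost every continuation of $s$, $v\notin H_\infty$ implies $H_\infty\subseteq\ker\varphi$.

*Proof.* By (1), each $Z_v$ is a bounded submartingale. It is squared infinitely often, so its limit is $0$ or $1$. Take $H_\infty=\{v:Z_v\to1\}$. Since $Y_\varphi$ is a supermartingale,
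$$\mathbb P\{v\in H_\infty\mid s\}\ge Z_v^s,\qquad \mathbb P\{H_\infty\not\subseteq\ker\varphi\mid s\}\le Y_\varphi^s, \tag{2}$$
which gives (a). By (1), both transforms preserve the inequality $Z_v\ge Y_\varphi$, which gives (b). ∎

The asymptotic distribution is $\mu_H=\mathbb P\{H_\infty=H\}$. At the level $H$, the receiver learns $\varphi(u)$ if $H\subseteq\ker\varphi$, and otherwise learns nothing about $\varphi(u)$.

### C. Statement of the Main Result

Let $\varphi_1,\varphi_2$ be the first two coordinate functionals of $\mathbb F_2^m$. A *root* of an integer polynomial always means a zero in nonnegative integers. No algorithm decides whether a given integer polynomial has a root [13].

**Theorem 1.** There is an algorithm that, given an integer polynomial $D$, outputs an integer $m$ and an LEC on $\mathbb F_2^m$ with dyadic probabilities such that
$$\sum_{H:\ H\subseteq\ker\varphi_1,\ H\not\subseteq\ker\varphi_2}\mu_H>0\quad\Longleftrightarrow\quad D\text{ has a root}.$$

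*Proof.* See Section IV. ∎

**Corollary 1.** Consider LECs on $\mathbb F_2^m$ with dyadic probabilities, where $m$ is part of the input. The numbers $\mu_H$ can be approximated to any prescribed precision. However, no algorithm can

1. decide whether a given subspace is a polarization level,
2. compute the number of polarization levels, or
3. compute a positive lower bound for the nonzero $\mu_H$.

*Proof.* The first impossibility follows from Theorem 1. Define
$$\underline\mu_H(i)=2^{-i}\sum_{s\in\{-,+\}^i}\max\Big\{0,\ 1-\sum_{v\in H}(1-Z_v^s)-\sum_{\varphi:\,\varphi(H)=0}Y_\varphi^s\Big\}.$$
By (2) and Lemma 1, these rational numbers are at most $\mu_H$ and converge to it. Their error is at most $1-\sum_{H'}\underline\mu_{H'}(i)$. So the proportions can be approximated and the levels can be enumerated. Either of the last two outputs would then let us list all the levels. ∎

## III. Edge Channels and Their Polar Transform

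### A. Edge Channels and Tame Words

**Definition 2.** An *edge channel* is specified by a finite set of *edges*, a partition of them into *groups*, and some linear relations among them. Its alphabet is the $\mathbb F_2$-space generated by the edges subject to the relations. Its noise is the span $\langle X\rangle$ of a random set $X$ of edges. Every edge lies in $X$ with the same probability $z_0$, each group has at most one edge in $X$, and different groups are independent.

Groups are singletons unless stated otherwise. The number $z_0$ is a small power of $1/2$, common to all our channels.

We realize a word $s$ on a complete binary tree whose leaves carry independent copies of $X$ and whose nodes at height $i$ have sign $s_i$. Every node carries a set $X$, obtained by unions and intersections, and a subspace $N\supseteq\langle X\rangle$, obtained by sums and intersections.

A word containing a minus sign can be written as
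$$s=+^{l_0}\,-^{l_1}+\,-^{l_2}+\cdots+\,-^{l_n},\qquad l_1\ge1,\quad l_j\ge0 .$$
We call the prefix ending with $-^{l_j}$ *peak $j$*, and write $X_j,N_j$ for the values at a node of that height. Such a node is the sum of $M_j=2^{l_j}$ independent *summands*. For $j<n$, the plus nodes whose children are at peak $j$ form *layer $j$*. The probability $x_j$ that a given edge lies in $X_j$ satisfies $x_{j+1}=1-(1-x_j^2)^{M_{j+1}}$. Put
$$u_t=\sum_{j\le t}2^{t-j}x_j .$$

**Definition 3.** The word $s$ is *$x$-tame* if $\max_jx_j=x$ and $u_n\le1/x$.

Unless stated otherwise, the constants in $O(\cdot)$ and the meaning of "$x$ small" depend only on the edges, groups, relations, and fixed parameters. They do not depend on $z_0$ or on the word. They all come from explicit estimates and are computable.

**Lemma 2.** Increasing events that depend on disjoint sets of (leaf, edge) pairs satisfy
$$\mathbb P\Big(\bigcap_iE_i\Big)\le\prod_i\mathbb P(E_i). \tag{3}$$
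For an $x$-tame word with $x$ small, we have $\sum_jx_j=O(x\ln(1/x))$ and
$$x_{j+1}\le M_{j+1}x_j^2\le x_{j+1}(1+x_{j+1}), \tag{4}$$
$$\sum_{j\in I}2^{\alpha(n-j)}x_j^p\le x^{-\alpha}\max_{j\in I}x_j^{p-\alpha}\qquad(1\le\alpha\le p) \tag{5}$$
for every nonempty set $I$ of peaks. Two distinct edges $e,e'$ of one group satisfy
$$1-1/M_j-O(x)\le x_j^{-2}\,\mathbb P\{e,e'\in X_j\}\le1, \tag{6}$$
and for $j=1$ the middle term equals $1-1/M_1+O(x)$.

*Proof.* Multinomial vectors are negatively associated, and so are independent unions of them. Inequality (3) is the product inequality for such families [17].

Tameness gives $x_j\le\min\{x,2^{j-n}/x\}$, which bounds $\sum x_j$. The left side of (4) is the union bound, and the right side follows from $M_{j+1}x_j^2\le-\ln(1-x_{j+1})$. Inequality (5) follows from $\sum_j(2^{n-j}x_j)^\alpha\le u_n^\alpha$.

For (6), suppose a summand contains $e$ with probability $z$ and both edges with probability $z'$. Then
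$$\mathbb P\{e,e'\in X_j\}=1-2(1-z)^{M_j}+(1-2z+z')^{M_j}.$$
This increases with $z'$. At $z'=0$, which is the case for $j=1$, it equals $M_j(M_j-1)z^2+O(x_j^3)$. The upper bound is (3). ∎

We use the following coupling repeatedly. Let $\hat N$ be a process on $\hat V$, and let $N$ be the process on a quotient $\hat V/R$ started from the image of $\hat N$. At every node, $N$ contains the image $\bar N$ of $\hat N$. Call the node *faulty* if $N\ne\bar N$. A plus node with children $\hat A,\hat A'$ has a *collision* if $R\cap(\hat A+\hat A')\ne0$.

A minus node is faulty only if a child is. A plus node is faulty only if it has a collision, or if one child is faulty and the other is nonzero. Let $\delta_j$ be the probability that some summand of a peak-$j$ node is faulty. Then
$$\delta_{j+1}\le M_{j+1}\big(2\delta_j\,\mathbb P\{N_j\ne0\}+\mathbb P\{\text{a given layer-}j\text{ node has a collision}\}\big). \tag{7}$$

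### B. Cycles Record the Past

Fix $t<n$ and a node of layer $t$, with children $A,A'$. On the way to the root, its value is added at peak $j$ to the sum $S_j$ of the other summands, for $t<j\le n$. In layer $j$ it is intersected with the other child $P_j$, for $t<j<n$. We call the independent subspaces $A,A',S_j,P_j$ the *sides* of the node.

**Definition 4.** A pair of vectors $(\rho,y)$ is *feasible* if there is a *chain* $p_t,\dots,p_n$ with
$$p_t\in A,\quad p_t+\rho\in A',\quad p_{j-1}+p_j\in S_j,\quad p_j\in P_j,\quad p_n=y .$$
The *response* of a marked vector $v$ at $t<n$ is the probability that $(v,0)$ is feasible. Its response at $t=n$ is $Z_v$.

Thus $y$ lies in the root subspace exactly when $(0,y)$ is feasible.

**Definition 5.** The *cycle* $\mathsf C_k$ has edges $v,f_1,\dots,f_k$, the relation $v=f_1+\dots+f_k$, and the group $\{v,f_1,f_2\}$. Its marked vector is $v$. A *gate* is a channel with a single edge, which is marked.

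Let $\pi_t$ and $\pi_{t,k}$ be the responses of a gate and of $\mathsf C_k$. Put $w_1=1-1/M_1\in[1/2,1)$ and $w_j=1$ for $j\ge2$. Define the moments
$$\nu_k(t)=\sum_{j\le t}w_j2^{t-j}(x_j/x_t)^{k-1}-1 .$$

**Lemma 3.** Let $k\ge4$, and let the word be $x$-tame with $x$ small. Then $\mathbb P\{N_j\ne0\}\le2^{k+1}x_j$ in $\mathsf C_k$ for all $j$, and $x_t\le\pi_t\le x_t(1+O(x))$ for all $t$. If $0<\beta\le1/(10k)$ and $x_t\ge x^{1+\beta}$, then
$$\frac{\pi_{t,k}-\pi_t}{\pi_t^k}-1=\nu_k(t)+O(x^{0.9})\,(1+|\nu_k(t)|). \tag{8}$$

*Proof.* See Appendix A. ∎

### C. Stars Evaluate Polynomials

Let $G$ be a nonzero polynomial with nonnegative integer coefficients in variables $\varpi,\varpi_4,\dots,\varpi_\kappa$. Write $G=G_1+\dots+G_J$ as a sum of monomials with coefficient one. Let $G[t]$ be its value at $(\pi_t,\pi_{t,4},\dots,\pi_{t,\kappa})$.

**Definition 6.** The *star* $\mathsf S(G,L)$ is formed from independent *blocks*. The *hub* block has edges $d,a_1,b_1,\dots,a_J,b_J$, all in one group. For each $i\le J$, *branch* $i$ consists of $L$ designated gates, one further gate for each factor $\varpi$ of $G_i$, and one copy of $\mathsf C_k$ for each factor $\varpi_k$. The star is the direct sum of all blocks modulo the span $R$ of the vectors
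$$r_i=d+a_i+b_i+(\text{sum of the marked vectors of branch }i).$$

Let $\varphi$ be the functional that equals $1$ on $d,a_1,\dots,a_J$ and $0$ on all other edges. It vanishes on $R$. Put
$$U=\max\{Z_v:\varphi(v)=1\}.$$

**Lemma 4.** Fix $G$ and $0<\beta\le1/10$. Let $L$ be a multiple of $10$ above a computable bound, and let the word be $x$-tame with $x$ small. Then the star satisfies $\mathbb P\{N_j\ne0\}=O(x_j)$ for all $j$, and both $Z_d/x_n$ and $U/x_n$ equal
$$1+\sum_{t:\ x_t\ge x^{1+\beta}}\Omega_t\,\pi_t^L\,G[t]+O\big(x^{(1+\beta/2)L}\big). \tag{9}$$
The numbers $\Omega_t\ge0$ depend only on the word and $z_0$, and $\Omega_t\ge x/3$ whenever $x_t=x$.

*Proof.* See Appendix B. ∎

## IV. Reduction from Hilbert's Tenth Problem

### A. Two Competing Stars

**Lemma 5.** From $D$ one can compute integers $\kappa\ge5$ and $B\ge1$ and an integer polynomial $F(\nu_4,\dots,\nu_\kappa)$ with the following properties.

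(a) If $D$ has no root, then $F(\nu(t))\le0$ at every peak $t$ of every word.

(b) If $D$ has a root, then there are $n\ge2$, powers of two $\xi_1,\dots,\xi_{n-1}$, and $c_0>0$ such that, for all $w_1\in[1/2,1]$ and $\lambda>0$, the numbers $\nu_k=\sum_{j<n}w_j2^{n-j}(\lambda\xi_j)^{k-1}$ satisfy $F(\nu)\ge c_0\lambda^B$.

*Proof.* See Appendix C. ∎

Put $\beta=1/(30(B+\kappa))$ and
$$\hat\nu_k=\frac{\varpi_k-\varpi}{\varpi^k}-1,\qquad \Psi=F(\hat\nu)^3-\varpi\,(1+|\hat\nu|^2)^{2\deg F}.$$
Choose $\ell\ge0$ such that $\varpi^\ell\Psi$ is a polynomial, and write
$$\varpi^\ell\Psi=G-\tilde G,$$
where $G$ and $\tilde G$ are nonzero and have nonnegative integer coefficients. Choose $L$ so that Lemma 4 applies to both and $\beta L/2\ge\ell+3$. Let $\mathsf S=\mathsf S(G,L)$ and $\tilde{\mathsf S}=\mathsf S(\tilde G,L)$. A tilde marks the quantities of the second star. From now on, $V$ denotes the alphabet of $\mathsf S$.

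**Proposition 1.**

(a) If $D$ has no root, then $U\le Z_{\tilde d}-x_nx^{2L-1}$ for every $x$-tame word with $x$ small.

(b) If $D$ has a root, then there is an $n$ such that, for arbitrarily small $x$, some $x$-tame word with $n$ peaks satisfies $\tilde U\le Z_d-x^{2L}$.

*Proof.* By (9), both $(U-Z_{\tilde d})/x_n$ and $(Z_d-\tilde U)/x_n$ equal
$$\sum_{t:\ x_t\ge x^{1+\beta}}\Omega_t\,\pi_t^{L+\ell}\,\Psi[t]+O(x^{L+\ell+3}). \tag{10}$$

(a) At each $t$ in this sum, (8) and Lemma 5(a) give $F(\hat\nu)\le O(x^{0.9})(1+|\hat\nu|)^{\deg F}$. Since $\pi_t\ge x^{1.1}$, it follows that $\Psi[t]\le-\pi_t/2$. So every term is nonpositive, and a peak with $x_t=x$ contributes at most $-x^{L+\ell+2}/6$. This proves (a), because $L+\ell+2<2L-1$.

(b) In this part, constants may depend on the data of Lemma 5(b). For a large integer $p$, put
$$\lambda=2^{-\lceil2\beta p\rceil},\qquad x_j'=2^{-p}\lambda\xi_j\quad(j<n),\qquad x_n'=2^{-p}.$$
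Choose $l_0$ with $z=z_0^{2^{l_0}}\le2^{-2p}$. Set $M_1=x_1'/z$ and $M_{j+1}=x_{j+1}'/x_j'^2$. These are powers of two greater than one, so they define a word. By (4), $x_j=x_j'(1+O(2^{-p}))$.

This word is $x$-tame with $x=x_n$, and $x_j<x^{1+\beta}$ for $j<n$. Hence only $t=n$ occurs in (10). There $\hat\nu$ is bounded, and (8) gives
$$F(\hat\nu)\ge c_0\lambda^B-O(x^{0.9})\ge x^{0.1}.$$
Thus $\Psi[n]\ge x$, and (10) is at least $x^{L+\ell+2}/4\ge x^{2L-1}$. ∎

### B. From Tame Words to Quiet Words

Call $\mathsf C_2$ the *triangle*, and let $\Theta^s$ be the value of $Z_v^s$ for its marked vector. For $0<\epsilon\le1/100$, call a word *$\epsilon$-quiet* if $\Theta\le\epsilon$ at each of its prefixes, including the word itself.

**Lemma 6.** We always have $\Theta^-\le2\Theta+\Theta^2$. An $\epsilon$-quiet word also satisfies $\Theta^-\ge2\Theta$ at every prefix, and $\Theta\ge x_je^{u_j/20}$ at every peak $j$.

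*Proof.* See Appendix D. ∎

**Proposition 2.** One can compute $\epsilon_0>0$ from $D$ with the following property. If $D$ has no root and $\epsilon\le\epsilon_0$, then every $\epsilon$-quiet word containing a minus sign satisfies
$$Y_\varphi\le\min\{1/2,\ |V|\,Z_{\tilde d}\}.$$

*Proof.* See Appendix E. ∎

### C. Proof of Theorem 1

*Construction.* Choose a power of $1/2$, denoted $\epsilon$, with $\epsilon\le\min\{\epsilon_0,3^{-6L-1}\}$ and with $1/\epsilon$ at least the size of each hub. Put $z_0=\epsilon^2$.

An *arm* is the direct sum of a copy of $\tilde{\mathsf S}$ and $6L$ triangles, with all $18L$ triangle edges placed in one group. Each triangle on its own still has the law of $\mathsf C_2$. The marked vector of the arm is $\tilde d$ plus the marked vectors of its triangles.

Take the direct sum of $2|V|\epsilon^{-12L}$ independent arms, and identify all their marked vectors with one vector $c$. Call the resulting channel $\mathsf K$. The sum of the functionals $\tilde\varphi$ of the arms defines a functional $\psi$ on $\mathsf K$ with $\psi(c)=1$.

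The algorithm outputs the independent direct sum $\mathsf K\oplus\mathsf S$, in coordinates with $\varphi_1=\psi$ and $\varphi_2=\varphi$.

*Suppose that $D$ has no root.* We show that, almost surely, $H_\infty\subseteq\ker\psi$ implies $H_\infty\subseteq\ker\varphi$. If all prefixes of the sign sequence are $\epsilon$-quiet, then eventually $Y_\varphi\le1/2$ by Proposition 2, so $H_\infty\subseteq\ker\varphi$.

Otherwise, let $s$ be the longest $\epsilon$-quiet prefix. A minus step at most triples $\Theta$, so $\Theta^s>\epsilon/3$. The last minus run of $s$ begins with $\Theta\le\epsilon^2$, so it has more than $6L$ steps. At $6L$ steps before its end,
$$\Theta\ge\epsilon/3^{6L+1}\ge\epsilon^2 .$$
The root is a sum of at least $6L$ independent nodes of that height. Ask the $i$th of them to contain the marked vector of the $i$th triangle. This shows that an arm, transformed on its own, contains its marked vector with probability at least $\epsilon^{12L}Z_{\tilde d}$.

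The arms are independent, and their images lie in the noise of $\mathsf K$. Hence, by Proposition 2,
$$Z_c^s\ge1-\exp(-2|V|Z_{\tilde d}^s)\ge1-\exp(-2Y_\varphi^s)\ge Y_\varphi^s .$$
Since $H_\infty\subseteq\ker\psi$ implies $c\notin H_\infty$, Lemma 1(b) gives the claim.

*Suppose that $D$ has a root.* Take a word from Proposition 1(b). Constants may now depend on the channel and the root, while $x\to0$. By the first inequality of Lemma 6, a run with $M$ summands takes $1+\Theta$ to at most $(1+\Theta)^M$. As $n$ is fixed, $\Theta=O(x_j)$ at peak $j$.

Couple $\mathsf K$ with the direct sum $\hat N$ of its arms. A collision requires all $6L$ triangles of some arm to be nonzero in $\hat A+\hat A'$. This is impossible in the initial plus run, where each child has at most one nonzero triangle per arm. In layer $j$ it has probability $O(x_j^{6L})$, by (3). Also $\mathbb P\{\hat N_j\ne0\}=O(x_j)$. Thus (4) and (7) give $\delta_n=O(x^{6L-1})$.

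Let $\psi(v)=1$. Two distinct representatives of $v$ in the direct sum differ in at least $6L$ triangles. So all but at most one representative are nonzero in at least $3L$ triangles, and lie in $\hat N_n$ with probability $O(x^{3L})$. The remaining one has a component on which $\tilde\varphi=1$, so it lies in $\hat N_n$ with probability at most $\tilde U$. For small $x$, therefore,
$$\max_{\psi(v)=1}Z_v\le\tilde U+O(x^{3L})<Z_d ,$$
where $v$ ranges over the alphabet of $\mathsf K$. Each further plus step squares both ends of this inequality. After enough such steps, $Y_\psi\le\sum_{\psi(v)=1}Z_v<Z_d$. By Lemma 1(a), $d\in H_\infty\subseteq\ker\psi$ with positive probability. Since $\varphi(d)=1$, the theorem follows. ∎

## V. Concluding Remarks

The exact algorithm of [8] for erasure channels over cyclic groups has no counterpart that determines the levels over all the groups $\mathbb F_2^m$. The obstruction already appears for erasure channels, whose synthetic channels obey a finite-dimensional quadratic recursion.

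The dimension in our construction is enormous and grows with the equation. We do not know whether the problem is undecidable for some fixed group, or for general channels over cyclic groups. The proof also does not settle whether one can decide that a given channel has only the two trivial levels.

## Appendix A: Proof of Lemma 3

Put $\sigma_t=\sum_{j\le t}2^{t-j}x_j^{k-1}$. Tameness and $k\ge4$ give $\sum_t\sigma_t\le2\sigma_n\le2x$.

*Step 1: faults are rare.* Couple the cycle with the coordinate subspace spanned by $X$, so that $\bar N=\langle X\rangle$. A collision means that the two children together contain all $k+1$ edges. In the initial plus run they contain at most two edges of $\{v,f_1,f_2\}$, so $N_1=\langle X_1\rangle$.

A nonzero vector $y$ is represented by exactly two complementary sets of edges. Hence $\mathbb P\{y\in\langle X_j\rangle\}\le x_j(1+x_j)$ by (3).

Let $\eta_j(y)=\mathbb P\{y\in N_j\setminus\langle X_j\rangle\}$, and let $\eta_j^+(y)$ be the same probability at a node of layer $j$. Put $e_j=\max_y\eta_j(y)/x_j$ and $\eta_j^+=\max_y\eta_j^+(y)$. Without a collision, a vector of $N\setminus\langle X\rangle$ at a plus node has that property in one child and belongs to the other. Therefore
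$$\eta_j^+\le x_j^2\big[2e_j(1+x_j+e_j)+2^{k+1}x_j^{k-1}\big].$$
While $e_j\le1$, each summand at peak $j+1$ is nonzero with probability $O(x_j^2)$, and faulty with probability at most $2^k\eta_j^+$. Separate the case of one faulty summand and all others zero from the case of one faulty summand and another nonzero. This gives
$$\eta_{j+1}(y)=M_{j+1}\big(\eta_j^+(y)+O(x_{j+1}\eta_j^+)\big). \tag{11}$$
By (4),
$$e_{j+1}\le\big(1+O(x_j+x_{j+1}+e_j)\big)\big(2e_j+2^{k+1}x_j^{k-1}\big),\qquad e_1=0.$$
The sums $\sum x_j$ and $\sum\sigma_j$ tend to zero with $x$. By induction, the product of the first factors stays below $2$, and $e_j\le2^{k+1}\sigma_j$.

It follows that $\mathbb P\{N_j\ne0\}\le2^{k+1}x_j$. Also, a peak-$j$ node or a side $S_j$ is faulty with probability $O(x_j\sigma_j)$.

*Step 2: the drift of $v$.* At peak $j$, let $\Delta_j=Z_v/x_j-1$ and
$$q_j=\mathbb P\{f_1,\dots,f_k\in X_j,\ v\notin X_j\}.$$
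Then $x_j\Delta_j=q_j+\eta_j(v)$, so $\Delta_j=O(\sigma_j)$. Moreover,
$$\eta_j^+(v)=Z_v^2-x_j^2-O(x_j^{2k})=x_j^2\big(2\Delta_j+O(\sigma_j^2)\big).$$
Hence (11) gives
$$\Delta_{j+1}=2\Delta_j+q_{j+1}/x_{j+1}+O\big((x_{j+1}+\sigma_j)\sigma_j\big),\qquad\Delta_1=q_1/x_1 .$$
By (3) and (6), $q_j/x_j=x_j^{k-1}(w_j+O(x))$, with an additional error of at most $x_j^{k-1}/M_j$ when $j\ge2$. By (4), that error is at most
$$x_j^{k-2}x_{j-1}^2\le x\,(x_j^{k-1}+x_{j-1}^{k-1}).$$
Summing the recursion and using $2^{t-j}\sigma_j\le\sigma_t$, we obtain
$$\Delta_t=x_t^{k-1}(1+\nu_k(t))+O(x^{0.9}\sigma_t). \tag{12}$$

*Step 3: responses.* Let $t<n$. A chain for $(v,0)$ with $p_t=0$ exists exactly when $v\in A'$. If $p_t\ne0$, call the least $r$ with $p_{t+r}=0$ the *length* of the chain. Such a chain requires the $r+1$ independent sides
$$A,\ P_{t+1},\dots,P_{t+r-1},\ S_{t+r}$$
to be nonzero. For a gate, this gives $x_t\le\pi_t\le x_t(1+O(x))$.

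Couple the gate with the edge $v$ of the cycle. Every gate chain is then a cycle chain. So $\pi_{t,k}-\pi_t$ is the probability that a cycle chain exists but no gate chain does.

The part of this event with $v\in A'$ has probability between $x_t\Delta_t(1-x_t)$ and $x_t\Delta_t$. Indeed, it requires $v$ to lie in $A'$ but not in its edge set, and this suffices if $v$ is also absent from the edge set of $A$.

In the remaining part there is a chain with $p_t\ne0$. Lengths $r\ge k$ contribute $O(x^{k+1})$. For $r<k$, consider the sides $A,A',S_{t+1},P_{t+1},\dots,S_{t+r}$. There are two cases.

- One of them is faulty. At least one of the nonzero sides $A,S_{t+r}$ is different from it. Since $\sigma_j=O(\sigma_t+x^{k-1})$ for $j\le t+k$, this case has probability $O(x^2\sigma_t+x^{k+1})$.
- None is faulty. If some $f_i$ were absent from all their edge sets, the other edges would form a basis, and the $v$-coordinate of the chain would give a gate chain. So every $f_i$ occurs. If there were only $k$ occurrences of edges in total, the edge sets would be disjoint subsets of the independent set $\{f_1,\dots,f_k\}$. Then $p_t\in A$ and $p_t\in p_{t+1}+S_{t+1}$ would force $p_t=0$. So there are at least $k+1$ occurrences, which has probability $O(x^{k+1})$ by (3).

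Thus
$$\pi_{t,k}-\pi_t=x_t\Delta_t+O(x^2\sigma_t+x^{k+1}),$$
and for $t=n$ this holds without error. Divide by $\pi_t^k$ and use (12). The bounds $\sigma_t\le2x_t^{k-1}(1+\nu_k(t))$ and $(x/x_t)^k\le x^{-0.1}$ give (8). ∎

## Appendix B: Proof of Lemma 4

Couple the star with the direct sum $\hat N$ of its blocks, each transformed on its own. When we count gates below, we count only the designated ones. Every nonzero vector of $R$ involves at least $L$ gates. It involves at least $2L$ unless it is one of the $r_i$.

Let $C_0$ be $2^{\kappa+2}$ times the number of edges, and put $\alpha=\log_2(8C_0)$. The number $C_0$ grows only linearly in $L$, so we may require
$$\beta L\ge6\alpha+6. \tag{13}$$
By Lemma 3, $\mathbb P\{\hat N_j\ne0\}\le C_0x_j/2$.

*Step 1: faults are rare.* A nonzero vector of $R$ involves at least three hub edges. So there is no collision in the initial plus run, and $\delta_1=0$. In layer $j$, a collision has probability at most $J(2x_j)^L$. While $\delta_j\le x_j$, inequalities (4) and (7) give
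$$\delta_{j+1}/x_{j+1}\le4C_0\,\delta_j/x_j+O(x_j^{L-2}).$$
By (5) and induction, $\delta_j/x_j=O(x^{L-2-2\alpha})$. Hence
$$\delta_j\le x_jx^{L/2},\qquad\mathbb P\{N_j\ne0\}\le C_0x_j. \tag{14}$$

*Step 2: replacing one node at a time.* Let $y\in\{d,a_1,\dots,a_J\}$. Start with every node of the layers $1,\dots,n-1$ forced to take its value $\bar N$, so that the root is $\bar N_n$. Release these nodes one at a time, from layer $n-1$ down to layer $1$. A released node takes the intersection of its children. At the end the root is $N_n$. All intermediate values lie between $\bar N$ and $N$.

Consider the release of a node of layer $t$. Its value changes from the image of $\hat A\cap\hat A'$ to $\bar A\cap\bar A'$. Let $\mathcal L$ be the event that $\hat A+\hat A'$ contains the $L$ gates of some branch and that every fully released side $P_j$ is nonzero. Outside $\mathcal L$ the root does not change, and
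$$\mathbb P(\mathcal L)=O(x_t^L)\,\Pi_t,\qquad\Pi_t=\prod_{t<j<n}C_0x_j .$$

Let $\mathcal G$ be the event that

- no side is faulty,
- the numbers of gates in $\hat A$ and $\hat A'$ add up to at most $1.1L$, and
- every other side contains at most $0.1L$ gates.

By independence of the sides and (14),
$$\mathbb P(\mathcal L\setminus\mathcal G)=O\big((n-t)\,x_t^L\,x^{0.1L-1}\big)\,\Pi_t. \tag{15}$$

*Step 3: the effect of a release on $\mathcal G$.* On $\mathcal G$, the root contains $y$ after the release exactly when there are $p_t\in\hat A$, $p_j\in\hat P_j$, $p_n=y$, and $\rho,\rho_j\in R$ with
$$p_t+\rho\in\hat A',\qquad p_{j-1}+p_j+\rho_j\in\hat S_j\quad(t<j\le n).$$
Before the release, the same criterion holds with $\rho=0$.

For $j\ge t+2$, the vector $\rho_j$ involves at most $0.3L$ gates, so it is zero. If $\rho_{t+1}\ne0$, then $\hat A$ contains at least $0.8L$ gates. If $\rho_{t+1}\ne\rho$, then $\hat A'$ does. Both cannot happen, so $\rho_{t+1}\in\{0,\rho\}$. In the case $\rho_{t+1}=\rho$, exchange $\hat A$ with $\hat A'$ and replace $p_t$ by $p_t+\rho$; this removes $\rho_{t+1}$.

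Next, $\rho\in\hat A+\hat A'$ is either zero or one of the $r_i$, and at most one index $i$ is possible. Feasibility of $(r_i,y)$ forces $\hat A'$ to contain at least $0.8L$ gates, so it cannot hold for both orders of the children.

Therefore, on $\mathcal G$, the release adds $y$ to the root exactly when one of $2J$ disjoint events occurs:

> for a given $i$ and a given order of the children, $(r_i,y)$ is feasible for $\hat N$ and $(0,y)$ is not.

Each of these events is contained in $\mathcal L$. Indeed, it puts $r_i$ in $\hat A+\hat A'$. If some $\hat P_j$ were zero, we could replace the earlier part of the chain by zeros and make $(0,y)$ feasible. Finally, a nonzero $\hat P_j$ has nonzero image, because it is a direct sum over blocks and no nonzero vector of $R$ lies in one block.

Feasibility for $\hat N$ splits over the independent blocks. For $y=d$, each of the two events with index $i$ thus has probability $\omega_t\pi_t^LG_i[t]$. Here $\omega_t$ is the probability that, in the hub, $(d+a_i+b_i,d)$ is feasible and $(0,d)$ is not. It does not depend on $i$, $G$, or $L$.

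For $y=a_i$, the events with index $i$ have the same probability, by symmetry. Those with another index are empty, because the $a_i$-coordinate of their chain would make $(0,a_i)$ feasible.

*Step 4: summation.* Layer $t$ has $\Gamma_t=2^{n-1-t}\prod_{j>t}M_j$ nodes. By (4),
$$\Gamma_t\Pi_t\le(4C_0)^{n-t}\frac{x_n}{x_t^2},\qquad\Gamma_t\prod_{t<j<n}x_j\ge\frac{x_n}{x_t^2}. \tag{16}$$
Define
$$\Omega_t=2\Gamma_t\omega_t/x_n\quad(t<n),\qquad\Omega_n=\mathbb P\{a_1,b_1\in X_n,\ d\notin X_n\}/x_n .$$
The gates of two branches are all present in $X_n$ with probability $O(x_n^{2L})$. Hence, before any release,
$$\mathbb P\{d\in\bar N_n\}=x_n\big(1+\Omega_n\pi_n^LG[n]\big)+O(x_n^{2L}).$$
The same holds for $a_i$ with $G_i$ in place of $G$.

Now add the effects of all releases and divide by $x_n$. By (15), (16), and (5), the total error is
$$O(x^{0.1L-1})\sum_t(8C_0)^{n-t}x_t^{L-2}=O(x^{1.1L-3-2\alpha}).$$
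The main term with index $t$ is $O((4C_0)^{n-t}x_t^{L-2})$, by the bound on $\mathbb P(\mathcal L)$, and directly for $t=n$. By (5), the terms with $x_t<x^{1+\beta}$ therefore add up to $O(x^{(1+\beta)(L-2-\alpha)-\alpha})$. By (13), both bounds are $O(x^{(1+\beta/2)L})$.

This proves (9) for $Z_d$, and also for $Z_{a_i}$ with $G_i\le G$ in place of $G$. Let $v$ be any other vector with $\varphi(v)=1$. Each of its representatives involves a hub edge together with a second hub edge or a second block. Thus $Z_v\le O(x_n^2)+\delta_n\le x_n\le Z_d$, and (9) holds for $U$.

*Step 5: the largest peak.* If $x_t=x$, then $M_t\ge2$. By (3) and (6),
$$\mathbb P\{a_1,b_1\in X_t,\ d\notin X_t\}\ge x^2/3 .$$
This settles the case $t=n$. For $t<n$, suppose that $\hat A'$ contains $a_1,b_1$ but not $d$, that $\hat A$ and all $\hat P_j$ contain $d$, and that no $\hat S_j$ contains $d$. Then the constant chain $p_j=d$ makes $(d+a_1+b_1,d)$ feasible, while $(0,d)$ is not feasible. Since $\prod_j(1-x_j)\ge1/2$,
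$$\omega_t\ge\frac{x^3}{6}\prod_{t<j<n}x_j .$$
Now (16) gives $\Omega_t\ge x/3$. ∎

## Appendix C: Proof of Lemma 5

Let $D$ have $h$ variables. Assign distinct powers of two $c_\theta\ge2$ to the digit vectors $\theta\in\{0,1\}^h$. Put
$$Q(\xi)=(\xi-1)\prod_\theta(\xi-c_\theta),\qquad Q_\theta(\xi)=\frac{Q(\xi)}{(\xi-c_\theta)Q'(c_\theta)},\qquad\kappa=4+2\deg Q .$$
Given $\nu$ with $\nu_4\nu_5\ne0$, put $r=\nu_5/\nu_4$. Define a linear functional on polynomials by $\langle\xi^i\rangle=\nu_{4+i}/r^{3+i}$. Set
$$E=\langle Q^2\rangle,\qquad q_\theta=\langle Q_\theta^2\rangle/c_\theta^3,\qquad D^*(q)=D\Big(\tfrac12\sum_\theta q_\theta\,\theta\Big).$$
With $\gamma=1+\deg D$ and a large integer $\Lambda$, define
$$\Phi=1-2D^*(q)^2-\Lambda(1+|q|^2)^\gamma\big(E+\langle1\rangle^{-2}\big).$$
Only constants and powers of $\nu_4,\nu_5$ occur in the denominators. Let $F$ be a positive integer multiple of $(\nu_4\nu_5)^{2B_0}\Phi$ that is an integer polynomial, where $B_0\ge1$. Put $B=14B_0$.

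*Proof of (a).* If $t=1$, all $\nu_k$ equal $-1/M_1$. Then $r=1$, $E=0$, and $|\langle1\rangle|\le1$, so $\Phi\le0$.

Let $t\ge2$, and put $\xi_j=x_j/(rx_t)>0$ for $j<t$. Then
$$\langle f\rangle=\sum_{j<t}w_j2^{t-j}\,\xi_j^3f(\xi_j).$$
Let $I_\theta=(c_\theta-\frac14,c_\theta+\frac14)$, and let $W_\theta$ be the sum of the weights $w_j2^{t-j}$ with $\xi_j\in I_\theta$. For all $\xi>0$,
$$\big|\xi^3Q_\theta(\xi)^2/c_\theta^3-\mathbf 1_{I_\theta}(\xi)\big|=O\big(\xi^3Q(\xi)^2+\mathbf 1_{I_\theta}(\xi)\,\xi^{3/2}|Q(\xi)|\big).$$
Inside $I_\theta$, this holds because the left side vanishes at the simple zero $c_\theta$ of $Q$. Outside, it holds because $|Q_\theta|=O(|Q|)$. Summing and applying the Cauchy–Schwarz inequality gives
$$|q_\theta-W_\theta|=O\big(E+\sqrt{W_\theta E}\big). \tag{17}$$
The constants here and below are computable from $D$ and do not depend on $\Lambda$.

Suppose that $\Phi>0$. Then $E<\Lambda^{-1}(1+|q|^2)^{-\gamma}$. By (17), $W_\theta=O(1+|q|)$, and then
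$$|q_\theta-W_\theta|=O\big(\Lambda^{-1/2}(1+|q|)^{1/2-\gamma}\big).$$
Hence $D^*(W)=D^*(q)+O(\Lambda^{-1/2})$. Since $D^*(q)^2<1/2$, we get $|D^*(W)|<1$ for large $\Lambda$.

All weights except possibly the first are even integers. Suppose that $\xi_1\in I_\theta$ for some $\theta$. The first weight is at least $2^{t-2}$, and the total weight is less than $2^t$. So the total weight is $O(1+|q|)$. As $\xi^3=O(1+\xi^3Q(\xi)^2)$, this gives $\langle1\rangle=O(1+|q|)$. For large $\Lambda$, that contradicts the inequality $\langle1\rangle^2>\Lambda(1+|q|^2)$ implied by $\Phi>0$.

Thus every $W_\theta$ is a nonnegative even integer. So $D^*(W)$ is an integer, hence zero, and $D$ has a root. This proves (a).

*Proof of (b).* Write a root as $\sum_{i=0}^{g-1}2^i\theta_i$ with digit vectors $\theta_i$. For large $n$, put $\xi_{n-1-i}=c_{\theta_i}$ for $0\le i<g$, and $\xi_j=1$ for all smaller $j$. The total weights $W_\theta$ at the points $c_\theta$ do not depend on $n$, and $D^*(W)=0$. The weight at the point $1$ is of order $2^n$.

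Hence $r=\lambda(1+O(2^{-n}))$, with constants now depending on the root. The polynomials $Q^2$ and $Q_\theta^2$ have double zeros at $1$. It follows that
$$E=O(2^{-n}),\qquad q_\theta=W_\theta+O(2^{-n}),\qquad\langle1\rangle\to\infty,$$
uniformly in $w_1$. None of these quantities depends on $\lambda$. Fix $n$ so large that $\Phi\ge1/2$. Since $\nu_4\nu_5\ge\lambda^7$, part (b) follows. ∎

## Appendix D: Proof of Lemma 6

Let $\tau$ be the probability that the noise of the triangle is the whole plane. By symmetry, each of the three lines has probability $\Theta-\tau$. As in [5, Section VIII-B],
$$\Theta^-=2\Theta-\Theta^2+2(\Theta-\tau)^2,\qquad\tau^-=2\tau-\tau^2+6(\Theta-\tau)^2,$$
and a plus step squares both numbers. This gives the first claim.

As long as $\tau\le\Theta/10$, we have $\Theta^-\ge2\Theta(1+\Theta/4)$, and a minus step increases $\tau/\Theta$ by at most $3\Theta$. Because $\Theta$ at least doubles at each step, the increase over a minus run of a quiet word is at most $6\epsilon$. The ratio starts at zero and is squared by each plus step. Hence it never exceeds $1/100+6\epsilon<1/10$.

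Let $z$ be the current probability that a given edge lies in $X$. The quantity $\ln(\Theta/z)$ starts at zero, doubles at each plus step, and gains at least $z/5$ at each minus step. So it gains at least $x_j/10$ at each peak with $M_j\ge2$.

A peak with $M_j=1$ has $x_j=x_{j-1}^2$. A consecutive block of such peaks contributes no more to $u_t$ than the peak preceding the block. Therefore $\ln(\Theta/x_t)\ge u_t/20$ at peak $t$. ∎

## Appendix E: Proof of Proposition 2

Since $Y_\varphi\le|V|U$, it suffices to show that $U\le Z_{\tilde d}$ and $U=O(\epsilon)$ when $\epsilon$ is small.

Let $x=\max_jx_j\le\epsilon$, and let $t$ be the last peak with $u_t\le1/x$. By Lemma 6, a peak with $x_j=x$ has $u_j\le20\ln(1/x)\le1/x$. Hence the prefix ending at peak $t$ is $x$-tame. At that peak, Lemma 4 and Proposition 1(a) show that $Z_v=O(x_t)$ for all nonzero $v$ in both stars, and that
$$\ln(Z_{\tilde d}/U)\ge x^{2L}. \tag{18}$$
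If $t=n$, we are done.

Otherwise $2u_t+x>1/x$, so $u_t\ge1/(3x)$. Start $\zeta$ at peak $t$ with the value $Z_{\tilde d}$, and update it by $\zeta^+=\zeta^2$ and $\zeta^-=2\zeta-\zeta^2$. By (1), $\zeta\le Z_{\tilde d}$ from then on. Let $U_*$ be the maximum of $\zeta$ and all $Z_v$ with $0\ne v\in V$.

A plus step squares each of $U,U_*,\zeta,\Theta$. For a minus step, the union bound $Z_v^-\le\sum_yZ_yZ_{v+y}$ gives
$$U^-\le2U(1+|V|U_*),\qquad U_*^-\le2U_*(1+|V|U_*). \tag{19}$$

Put $\chi=e^{-1/(100x)}$. By Lemma 6, $U_*\le\chi\Theta$ at peak $t$. We claim that this persists. Each later minus run is preceded by a plus step, after which $U_*/\Theta\le\chi^2$. During the run, $\Theta$ at least doubles at every step. So, while the claim holds, the values of $U_*$ in the run sum to at most $2\chi$. By (19), $U_*/\Theta$ stays below $\chi^2e^{2|V|\chi}\le\chi$, which proves the claim.

It also follows from (19) that $\ln(\zeta/U)$ loses only $O(\chi)$ in each run, and this is at most $x^{2L}$. The quantity doubles at each plus step, so by (18) it remains at least $x^{2L}$. Thus $U\le\zeta\le Z_{\tilde d}$ and $U\le U_*\le\epsilon$. All the smallness conditions used are computable from $D$, which defines $\epsilon_0$. ∎
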